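# An Integral Farkas Lemma in Three Variables for Systems with Subdeterminants 0, ±1, ±3

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen, Louveaux and Weismantel showed that integral infeasibility of a system $\{Ax=b,\ Cx\le d\}$ is certified by a linear system in $\operatorname{rank}(C)$ variables. We show that three variables suffice, whatever the rank, if the maximal subdeterminants of the system lie in $\{0,\pm1,\pm3\}$. Moreover, the certificate can always be taken to be the same system, namely $\frac13\le z_i+z_j\le\frac53$ for $1\le i<j\le 3$. Two variables do not suffice, and for subdeterminants in $\{0,\pm4\}$ the number of variables required can grow linearly with the rank.

# 1 Introduction

When a system of linear equations has no integral solution, a single combination of the equations reveals this.

**Theorem 1** [5] *For an integral matrix $A$ and an integral vector $b$, either $Ax=b$ has an integral solution, or there is a rational vector $y$ with $y^TA$ integral and $y^Tb\notin\mathbb Z$.*

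Andersen, Louveaux and Weismantel [1] extended this alternative to systems

$$Ax=b,\qquad Cx\le d \tag{1}$$

with integral data, $A\in\mathbb Z^{m\times n}$ and $C\in\mathbb Z^{p\times n}$. Let $P$ be the set of real solutions of (1). A *certificate in $k$ variables* consists of vectors $v^1,\dots,v^k\in\mathbb Z^n$ such that the image of $P$ under $x\mapsto((v^1)^Tx,\dots,(v^k)^Tx)$ contains no integer point. Theorem 1 gives $k=1$ for equations, and the main theorem of [1] gives $k=\operatorname{rank}(C)$ in the presence of inequalities. Checking such a certificate is itself an integer program in $k$ variables. It is therefore natural to ask for which systems $k$ can be bounded independently of the rank.

We study this question in terms of subdeterminants. Assume throughout that $A$ has full row rank, with $m=0$ allowed, and that $A$ and $C$ together have rank $n$. The *subdeterminants of* (1) are the determinants formed by all rows of $A$ and $n-m$ rows of $C$.

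If the subdeterminants are at most 2 in absolute value, one variable suffices. Indeed, Veselov and Chirkov [12] proved that a full-dimensional polyhedron of this kind contains an integer point, so Theorem 1 applies to the affine hull of an infeasible $P$. Once subdeterminants $\pm3$ occur, the affine hull no longer decides feasibility. Our main result, Theorem 5, is the following.

> *If all subdeterminants of* (1) *lie in $\{0,\pm1,\pm3\}$, then* (1) *has no integral solution if and only if there are three affine functions $z_1,z_2,z_3$ with integer coefficients such that, on $P$,*
>
> $$\tfrac13\le z_i+z_j\le\tfrac53\qquad(1\le i<j\le 3). \tag{2}$$

System (2) has no integral solution, because all three sums would equal 1 and then $z_1=\frac12$. Thus one fixed parallelepiped accounts for all infeasible systems of this class, in every dimension. We also show that two variables are not enough, and that no bounded number is enough for subdeterminants in $\{0,\pm4\}$. We do not settle the case in which both 2 and 3 occur as absolute values of subdeterminants.

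The closest earlier work is algorithmic. Following the bimodular algorithm of Artmann, Weismantel and Zenklusen [2], Nägele, Santiago and Zenklusen [7] gave a randomized polynomial feasibility test for subdeterminants in $\{0,\pm3\}$. This was extended to $\{0,\pm4\}$ in [6]. The randomness comes from bipartite exact matching, for which a deterministic algorithm is announced in [4]. These results do not bound the number of variables in a certificate. We borrow three ideas from [7]: its proximity and flatness arguments, which reappear in Lemmas 1 and 2(i), and the study of the residues attained on the two sides of a decomposition. The number of integer variables needed to describe a whole integer hull is studied in [3, 9]. For formulations of polynomial size, that number is unbounded already in the bimodular case [3].

Section 2 examines how certificates of interval type can fail for a totally unimodular system with a congruence modulo 3. Section 3 constructs three-variable certificates for all such systems. Section 4 derives the algebraic certificate and the lower bounds.

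We write $X(Q)$ for the set of integer points of a polyhedron $Q$, and $\chi_S$ for the incidence vector of a set $S$. For a family $(s_f)$ we put $s(S)=\sum_{f\in S}s_f$. The symbol $\equiv$ means congruence modulo 3 unless stated otherwise.

# 2 Certificates of interval type revisited

**Example 1.** Consider the system

$$x_1+\dots+x_6=3,\qquad x_i+x_j+x_k\le2\quad(1\le i<j<k\le6).$$

Adding the four inequalities that contain both $x_1$ and $x_2$, and using the equation, gives $x_1+x_2\le\frac53$. Adding the four that contain neither gives $x_1+x_2\ge\frac13$. By symmetry, $z_i=x_i$ satisfies (2). We shall see in Section 4 that the subdeterminants are $0,\pm3$ and that no smaller certificate exists.

Until Section 4 we work in the following setting. Let $T$ be a totally unimodular matrix with $r$ columns. The coordinates of $x\in\mathbb R^r$ and the entries of $Tx$ are called *forms*. A *unimodular polyhedron* is defined by integral bounds on some of the forms. A *circuit* is a primitive integral vector on which $r-1$ linearly independent forms vanish. We use three standard facts; see [10].

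* **(U1)** A unimodular polyhedron $Q$ is the convex hull of $X(Q)$, and each integer point of $kQ$ is a sum of $k$ points of $X(Q)$. Consequently $X(Q)$ affinely generates all integer points of the affine hull of $Q$.
* **(U2)** A linear program over $Q$ with an integral objective and a finite optimum has an integral optimal dual solution. Linearly independent forms can be made into coordinates by pivoting, which preserves $\mathbb Z^r$ and total unimodularity.
* **(U3)** Forms take the values $0,\pm1$ on circuits. Every $u\in\mathbb Z^r$ is a sum of circuits on each of which every form either vanishes or has the same sign as on $u$.

**Definition 1** A *colouring* is an affine map $\gamma:\mathbb Z^r\to\mathbb Z/3\mathbb Z=\{0,\pm1\}$. A *lift* is an affine function $w$ with integer coefficients such that $w\equiv\gamma$.

* $Q$ is *zero-free* if no point of $X(Q)$ has colour 0.
* $Q$ is of *interval type* if some lift satisfies $1\le w\le2$ on $Q$.
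* Lifts $w_1,w_2,w_3$ form a *good triple* for $Q$ if $1\le w_i+w_j\le5$ on $Q$ for all $i<j$.

Our aim is to find a good triple for every zero-free unimodular polyhedron. For interval type, $(w,w,w)$ is one. By (U1), the inequalities need only be checked on $X(Q)$. It does not matter whether $Q$ is regarded in $\mathbb R^r$ or in its affine hull, since by (U2) the latter is obtained by fixing coordinates. If $(w_i)$ is good for $\gamma$, then $(3-w_i)$ is good for $-\gamma$.

**Lemma 1** *Let $x,z\in\mathbb Z^r$ with $\gamma(x)\ne0=\gamma(z)$. One can add to $x$ one or two circuits, each of which changes the colour, so as to reach a point $z'$ of colour 0 at which every form lies between its values at $x$ and $z$.*

**Proof:** Decompose $z-x$ by (U3). The colour changes of the circuits add up to $-\gamma(x)$. Hence one of them equals $-\gamma(x)$, or two of them equal $\gamma(x)$. Add that circuit or those two. ∎

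Write $Q=\{x: s_e(x)\ge0,\ e\in E\}$, where the $s_e$ are the slacks of the defining bounds. We call this description *irreducible* if $Q$ is zero-free, pointed and of dimension $r\ge1$, and deleting any one inequality admits an integer point of colour 0. Put

$$Q_e^j=Q\cap\{s_e=j\}.$$

We call $e$ *mixed* if both colours $\pm1$ occur in $X(Q^1_e)$.

**Lemma 2** *Let $Q$ have an irreducible description, and let $e\in E$.*

(i) *We have $0\le s_e\le1$ on $Q$. There is an integer point $z^e$ of colour 0 with $s_e(z^e)=-1$ and $s_f(z^e)\ge0$ for all $f\ne e$.*

(ii) *For $x\in X(Q_e^1)$, the vector $x+z^e$ is the sum of two points of $X(Q^0_e)$, both of colour $-\gamma(x)$.*

(iii) *$Q^0_e$ is a facet, and each $s_f$ with $f\neq e$ takes the value 1 on $X(Q^0_e)$.*

(iv) *If $Q$ is not of interval type, then some element of $E$ is mixed.*

**Proof:** (i) Let $z$ have colour 0 and violate only the inequality $e$. Apply Lemma 1 to $z$ and any $x\in X(Q)$ with $s_e(x)\ge1$. The resulting point $z'$ satisfies all other inequalities, so it violates $e$. Thus $s_e(x)-2\le s_e(z')\le-1$, which gives $s_e(x)=1$ and $s_e(z')=-1$.

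(ii) We have $x+z^e\in2Q_e^0$, so (U1) provides two summands. Two nonzero colours with sum $\gamma(x)$ both equal $-\gamma(x)$.

(iii) The segment from an interior point of $Q$ to $z^e$ meets $Q^0_e$ in a point where all other slacks are positive. Now use (U1) and (i).

(iv) Suppose that no element is mixed. If $x\in X(Q)$ had $s_e(x)=s_f(x)=1$ with $e\ne f$, then one of the two points in (ii) would have $s_f=1$, and $f$ would be mixed. Also, no point has all slacks zero, since $Q$ is bounded and not a single point. So each point of $X(Q)$ has exactly one nonzero slack. Let $c_e\in\{1,2\}$ represent the colour of $X(Q^1_e)$. Then $\sum_ec_es_e$ is a lift by (U1), and it lies between 1 and 2 on $Q$. ∎

The next lemma shows where three lifts come from.

**Lemma 3** *Let $Q$ have an irreducible description with a mixed element $e$, and suppose that $Q^0_e$ is of interval type. Then there are disjoint sets $R^+,R^-\subseteq E\setminus\{e\}$ such that, identically,*

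$$s(R^+)+s(R^-)=1+s_e,\qquad s(R^+)-s(R^-)\equiv\gamma. \tag{3}$$

*Moreover, $Q$ has a good triple.*

**Proof:** Let $w$ be a lift with $1\le w\le 2$ on $Q^0_e$. Let $\rho^+$ and $\rho^-$ be the affine functions that vanish at $z^e$ and agree on the hyperplane $s_e=0$ with $2-w$ and $w-1$, respectively. They have integer coefficients, and they satisfy $\rho^++\rho^-=1+s_e$ and $\rho^+-\rho^-\equiv\gamma$.

Take $x\in X(Q_e^1)$ of colour $+1$. By Lemma 2(ii), $\rho^+$ attains its minimum 0 over $Q^0_e$ at $(x+z^e)/2$. By (U2) and complementary slackness,

$$\rho^+=\mu s_e+\sum_{f\ne e}\lambda_fs_f$$

with integers $\lambda_f\ge0$, where $\lambda_f>0$ only if $s_f(z^e)=0$. Evaluating at $z^e$ gives $\mu=0$. A point of colour $-1$ yields such a representation of $\rho^-$. Since $\rho^++\rho^-=1$ on $Q_e^0$, Lemma 2(iii) shows that the two coefficients of any $s_f$ add up to at most 1. This proves (3).

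By (3), a point of $X(Q^1_e)$ has exactly two nonzero slacks in $R^+\cup R^-$. Since its colour is not 0, both lie in $R^+$ or both lie in $R^-$. These pairs are the edges of a graph on $R^+$ and a graph on $R^-$.

We claim that one of the two graphs is bipartite. Otherwise they have odd cycles, of lengths $k$ and $k'$ respectively. Choose a point of $X(Q_e^1)$ for each edge of these cycles, and put $h=(k+k')/2$. Half the sum of the chosen points lies in $hQ_e^1$. Its slacks on $R^+\cup R^-$, taken in the dilated system, are integers, and those on $R^+$ add up to $k$. Fix these slacks and apply (U1). We obtain $h$ points of $X(Q^1_e)$ whose values of $s(R^+)$ add up to $k$. But each of these values is even, a contradiction.

Replacing $\gamma$ by $-\gamma$ if necessary, let $R_1,R_2$ be a bipartition of the graph on $R^+$. Put $(a_1,a_2,a_3)=(s(R_1),s(R_2),s(R^-))$ and

$$w_1=3+a_1-2a_2-a_3,\qquad w_2=3-2a_1+a_2-a_3,\qquad w_3=a_1+a_2+2a_3.$$

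These are lifts by (3). Their possible values on $X(Q)$ are as follows.

| $(a_1,a_2,a_3)$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,1)$ | $(1,1,0)$ | $(0,0,2)$ |
|---|---|---|---|---|---|
| $(w_1,w_2,w_3)$ | $(4,1,1)$ | $(1,4,1)$ | $(2,2,2)$ | $(2,2,2)$ | $(1,1,4)$ |

Hence they form a good triple. ∎

**Example 2.** Let $\mathcal B$ be the polytope of doubly stochastic $3\times3$ matrices, and let $Y_1,Y_2,Y_3$ be the even permutation matrices. The vector $(\langle Y_i,M\rangle)_{i=1,2,3}$ is a permutation of $(3,0,0)$ when $M$ is an even permutation matrix, and is $(1,1,1)$ when $M$ is an odd one. In particular

$$\operatorname{sgn}M\equiv1+\operatorname{tr}M.$$

With this colouring $\mathcal B$ is zero-free, and $w_i=1+\langle Y_i,M\rangle$ is a good triple. The polytope is not of interval type, because the even and the odd permutation matrices have the same sum.

# 3 From flows to arbitrary unimodular polyhedra

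We first show that Example 2 is the only obstruction to interval type for network flows.

Let $G$ be a connected directed graph with integral node supplies $a$. The *flow polyhedron* $Q$ consists of all $x\ge0$ with $x(\delta^+(v))-x(\delta^-(v))=a_v$ at every node $v$. We always assume that each arc carries positive flow at some point of $Q$. Then $Q$ is a full-dimensional unimodular polyhedron in the solution space of the flow equations, and its slacks are the arc flows.

**Definition 2** A *frame* is a partition of the nodes into classes $U_1,U_2,U_3,W_1,W_2,W_3$ with the following properties.

* $a(U_i)=1$ and $a(W_j)=-1$ for all $i,j$.
* Each arc between different classes goes from some $U_i$ to some $W_j$, and all nine pairs $(i,j)$ occur.
* $\gamma(x)=\operatorname{sgn}M(x)$ for all $x\in X(Q)$, where $M(x)_{ij}$ is the total flow from $U_i$ to $W_j$.

By Example 2, a frame yields a good triple. Each arc in the cut of a class is used by some integral flow. Hence any choice of one arc in this cut can be completed inside the class, independently of the other classes. In particular, all six permutation matrices occur as $M(x)$.

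We need to know how two units of flow can leave a set of nodes. Suppose the description $x\ge0$ is irreducible. Let $U$ be a set of nodes with $a(U)=1$ that is entered by an arc $e$ and by no other arc. Two arcs $f,g\in\delta^+(U)$, possibly equal, are *compatible in $U$* if inflow 1 on $e$ and outflow $\chi_f+\chi_g$ can be completed by a nonnegative integral flow inside $U$.

**Lemma 4** *In this situation the following hold.*

(i) *If $f,g$ are compatible and $h\in\delta^+(U)$, then $h$ is compatible with $f$ or with $g$. Thus incompatibility is transitive.*

(ii) *If a nonempty set $S\subseteq\delta^+(U)$ contains no compatible pair, then there is a set $U'\subseteq U$, entered by no arc, with $a(U')=1$ and $S\subseteq\delta^+(U')$.*

**Proof:** (i) Shrink the complement of $U$ to one node. Let $x^1$ be a flow for the pair $f,g$. By Lemma 2(iii) there is an integral flow $x^0$ with $x^0_e=0$ and $x^0_h=1$. A conformal decomposition of the circulation $x^1-x^0$ contains a cycle that enters $U$ through $e$ and leaves it through $f$ or $g$. Add this cycle to $x^0$.

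(ii) Some integral flow uses $e$, so a compatible pair exists. By (i) there is a compatible pair $h,g$ with $h\in S$, and then $g\notin S$. Take a flow for this pair. Let $U'$ consist of the nodes from which the tail of an arc of $S$ can be reached in the residual graph inside $U$.

No arc inside $U$ enters $U'$, and no arc inside $U$ carries flow out of $U'$. The tail of $g$ is not in $U'$, since otherwise an augmentation would produce a compatible pair in $S$. So exactly one unit leaves $U'$. If $e$ entered $U'$, we would have $a(U')=0$, and no flow with $x_e=0$ could use $h$. This contradicts Lemma 2(iii). Hence no arc enters $U'$, and $a(U')=1$. ∎

Reversing all arcs gives the same notion and lemma for a set $W$ with $a(W)=-1$ that is left only by $e$.

**Theorem 2** *A zero-free flow polyhedron is of interval type or has a frame.*

**Proof:** We use induction on the number of arcs, and assume that $Q$ is not of interval type. A loop cannot affect the colour and may be deleted. If some inequality $x_f\ge0$ can be dropped without creating a point of colour 0, contract $f$. A frame of the contracted graph gives a frame of $G$. We may therefore assume that the description is irreducible. By Lemma 2(iv) there is a mixed arc $e$.

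*Case 1: $Q_e^0$ is of interval type.*

Take $R^\pm$ from Lemma 3. The function $x(R^+)+x(R^-)-x_e$ is constant on the solutions of the flow equations. So there is a node potential that drops by 1 along the arcs of $R^+\cup R^-$, rises by 1 along $e$, and is constant along all other arcs. Let $U$ be the set of nodes whose potential is at least that of the head of $e$, and let $W$ be its complement.

Only $e$ enters $U$, and $\delta^+(U)\subseteq R^+\cup R^-$. The set $\delta^+(U)$ is nonempty because $x_e$ is not constant. Now (3) and Lemma 2(iii) give $a(U)=1$ and $\delta^+(U)=R^+\cup R^-$.

A pair that is compatible in both $U$ and $W$ defines a point of $X(Q^1_e)$. Such a pair therefore lies within $R^+$ or within $R^-$. Since $e$ is mixed, there are such pairs $f_1,f_2\in R^+$ and $g_1,g_2\in R^-$.

An arc of $R^-$ is incompatible with each of $f_1,f_2$ on at least one side. By Lemma 4(i), it is not incompatible with both on the same side. So it is incompatible with one of them in $U$ and with the other in $W$. The same holds for the arcs of $R^+$ with respect to $g_1,g_2$. Number the $g_i$ so that $g_i$ is incompatible with $f_i$ in $U$.

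By transitivity, each arc of $\delta^+(U)$ is incompatible with exactly one $f_i$ in $U$ and exactly one $f_j$ in $W$. It belongs to $R^+$ precisely when $i=j$. Applying Lemma 4(ii) to the two incompatibility classes on each side gives sets $U_1,U_2\subseteq U$ and $W_1,W_2\subseteq W$.

A flow using $f_1$ and $f_2$ shows that $a(U_1\cup U_2)\ge2$. Hence $a(U_1\cap U_2)\le0$. No arc enters this intersection, so no arc leaves it either, and it is empty because $G$ is connected. Likewise $W_1\cap W_2=\emptyset$. Put

$$W_3=U\setminus(U_1\cup U_2),\qquad U_3=W\setminus(W_1\cup W_2).$$

The supplies and arc directions are those required of a frame, and $M_{33}=x_e$. The four pairs with $i,j\le2$ occur through $f_1,f_2,g_1,g_2$. Flows in $Q_e^0$ through $f_1$ and through $f_2$ show that the other pairs occur as well. Finally, (3) gives

$$\gamma\equiv-(1+x(R^+)+x_e)=-(1+\operatorname{tr}M).$$

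Exchanging $W_1$ and $W_2$ produces a frame.

*Case 2: $Q^0_e$ is not of interval type.*

By Lemma 2(iii) and induction, $G-e$ has a frame. If $e$ joins different classes, call its head *misplaced* when it lies in some $U_i$, and its tail *misplaced* when it lies in some $W_j$. Choose the frame with the fewest misplaced ends. Let $M$ count only the arcs of $G-e$. By (U1) there is a constant $\kappa$ with

$$\gamma\equiv1+\operatorname{tr}M+\kappa x_e .$$

Consequently $\operatorname{tr}M$ cannot take all three residues on $X(Q_e^1)$.

Suppose the head is misplaced in $U_1$, and let $S_j$ be the set of arcs from $U_1$ to $W_j$. We claim that

$$\text{for } j\ne j', \text{ some arc of } S_j \text{ is compatible in } U_1 \text{ with some arc of } S_{j'}. \tag{4}$$

Otherwise $S_j\cup S_{j'}$ contains no compatible pair, by Lemma 4(i). Take $U'$ from Lemma 4(ii), and move $U_1\setminus U'$ to the third class $W_k$. The moved set has supply 0, and all its outgoing arcs end in $W_k$. So we obtain a frame of $G-e$ with the same matrices $M(x)$. The head of $e$ now lies in $W_k$, contrary to our choice of frame. This proves (4). The reversed statement holds at a misplaced tail.

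*Exactly one end is misplaced.* By symmetry, assume that $e$ goes from $U_2$ to $U_1$. By (4), for each $k$ there is a point of $X(Q^1_e)$ at which $U_3$ sends its unit to $W_k$, while $U_1$ serves the other two classes $W_j$. For $k=1,2,3$ the traces are $0,1,2$. This is impossible.

*Both ends are misplaced.* Assume that $e$ goes from $W_1$ to $U_1$. By (4) and its reverse, some point of $X(Q^1_e)$ has $M_{12}=M_{13}=M_{21}=M_{31}=1$, and hence trace 0.

For $t\in S_1$, let $J(t)$ be the set of $j\in\{2,3\}$ such that $t$ is compatible in $U_1$ with an arc to $W_j$. Let $I(t)$ be the set of $i\in\{2,3\}$ such that $t$ is compatible in $W_1$ with an arc from $U_i$. Both sets are nonempty by (4) and Lemma 4(i). Any $i\in I(t)$ and $j\in J(t)$ give a point of $X(Q^1_e)$ with $M_{11}=M_{1j}=M_{i1}=1$. Its trace is 2 if $i=j$, and 1 otherwise.

Only one of these two traces can occur. So all the sets $I(t)$ and $J(t)$ are singletons, and $J(t)\ne J(t')$ implies $I(t)\ne I(t')$. By (4) there are arcs $t,t'$ with $J(t)=\{2\}$ and $J(t')=\{3\}$. By Lemma 4(i), they are compatible in both $U_1$ and $W_1$. We can therefore take $M_{11}=2$ and match the remaining four classes in either way. The traces are 4 and 2, so again all residues occur.

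*No end is misplaced.* This is the only case left. The partition has the first two properties of a frame of $G$. If $M'$ also counts $e$, then $\gamma\equiv\operatorname{sgn}M'+\kappa'x_e$ on $X(Q)$ for some constant $\kappa'$.

Take a point of $X(Q_e^1)$. The ends of $e$ lie in the union of two classes that this flow matches with each other. Keep the flow on these two classes, and match the other four in either way. Both colours $\kappa'+1$ and $\kappa'-1$ occur, so $\kappa'\equiv0$. The partition is a frame of $G$. ∎

To pass to general matrices we use Seymour's decomposition. A *separation* of $T$ is a block form

$$T=\begin{pmatrix}T_1&q_1g_2^T\\ q_2g_1^T&T_2\end{pmatrix}
\quad\text{such that}\quad
\begin{pmatrix}T_i&q_i\\ g_i^T&0\\ g_i^T&1\end{pmatrix}\ \text{is totally unimodular}\tag{5}$$

and $g_i^T$ has a nonzero kernel, for $i=1,2$. Zero vectors, and blocks without rows, are allowed.

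**Theorem 3** (Seymour [11]) *Let $T$ be totally unimodular, with all forms nonzero and distinct up to sign. Then one of the following holds.*

(i) *$T$ or $T^T$ is a network matrix.*

(ii) *The forms represent the matroid $R_{10}$.*

(iii) *After pivoting and permuting, $T$ has a separation.*

This is the version in [6, Theorem 15], with two adjustments. First, the 3-sum there gives total unimodularity in (5) when either of the last two rows is omitted. Minors containing both rows are handled by subtracting one from the other. Second, that version allows $R_{10}$ to be extended by repeated columns and by columns with at most one nonzero entry. Such columns give a separation with $g_1=0$ or $g_2=0$.

**Lemma 5** *Let $Q$ be a full-dimensional zero-free unimodular polytope whose matrix has a separation. If every zero-free unimodular polyhedron of smaller dimension has a good triple, then so does $Q$.*

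**Proof:** *Step 1: the two sides.* Write $x=(x^1,x^2)$ according to (5), and put $\alpha=(\alpha_1,\alpha_2)=(g_1^Tx^1,g_2^Tx^2)$. The bounds on $x^1$ and on the first block of rows define a unimodular polyhedron in the variables $(x^1,\alpha_2)$. The remaining bounds define one in the variables $(x^2,\alpha_1)$. By (5), we may count $\alpha_1$, $\alpha_2$ and $\alpha_1+\alpha_2$ among the forms of both.

The integer levels of these three forms triangulate the $\alpha$-plane. Call the triangles, their edges and their vertices *cells*. By (U1), each of the two polyhedra projects onto a union of cells. The intersection of these projections is $D=\alpha(Q)$. Hence $D$ is described by integral bounds on the three forms.

Add these bounds to both sides. We obtain unimodular polytopes $Q_1,Q_2$, which are the projections of $Q$. A point of $Q$ is a pair of points of $Q_1$ and $Q_2$ with the same $\alpha$.

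Write $\gamma=\gamma_1+\gamma_2$, with $\gamma_i$ a colouring of side $i$. We may *transfer* any affine function of $\alpha$ from one summand to the other. If $\gamma_2$ is constant along the integral kernel of $g_2^T$, then $\gamma$ descends to $Q_1$. This polytope is zero-free and of smaller dimension, so we are done. We may thus assume that, for both $i$, the colouring $\gamma_i$ is not constant along the integral kernel of $g_i^T$.

For an integer point $\mu\in D$, let $\Gamma_i(\mu)$ be the nonempty set of values of $\gamma_i$ on the integer points of $Q_i$ over $\mu$. Then

$$0\notin\Gamma_1(\mu)+\Gamma_2(\mu). \tag{6}$$

Call $\mu$ *$i$-active* if $|\Gamma_i(\mu)|\ge2$. By (6), no point is both 1-active and 2-active.

Call a cell *interior* if it meets the relative interior of $D$. Every interior cell has an $i$-active vertex, for each $i$. Indeed, the part of $Q_i$ over the cell is a unimodular polytope whose affine hull contains all kernel directions of $g_i^T$. By (U1), and since the vertices of the cell are affinely independent, the integral kernel is generated by differences of integer points lying over a common vertex. One such difference changes $\gamma_i$.

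We also need an inclusion. Let $\mu\mu'$ be the common edge of two triangles of $D$, and let $\nu,\nu'$ be their other vertices. Applying (U1) to the part of $Q_i$ over this edge gives

$$\Gamma_i(\nu)+\Gamma_i(\nu')\subseteq\Gamma_i(\mu)+\Gamma_i(\mu'). \tag{7}$$

*Step 2: decoupling.* We claim that, after a transfer, there is a function $\lambda$ with $\lambda(D)=[0,1]$ such that

$$\Gamma_1=\{0\}\ \text{ where }\lambda=0,\qquad \Gamma_2=\{0\}\ \text{ where }\lambda=1. \tag{8}$$

Here $\lambda$ is one of the three forms, up to sign and an integral constant. It suffices to obtain constant singletons in (8), since transferring a function $c+c'\lambda$ then makes both zero.

By Step 1, $D$ has no integer point in its relative interior. Each interior edge has one 1-active and one 2-active end. In particular, no triangle has three interior edges. If $\dim D\le1$, then $D$ is a single edge and the claim follows.

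Let $\dim D=2$. Write $D=\{l_k\le\xi_k\le u_k,\ k=1,2,3\}$ with tight bounds, where $\xi=(\alpha_1,\alpha_2,-\alpha_1-\alpha_2)$. Suppose that all $u_k-l_k\ge2$. Since there is no interior integer point, $\sum l_k\ge-2$ or $\sum u_k\le2$. Then $D$ is a triangle of side 2, whose middle triangle has three interior edges. This is impossible. So $D$ is a strip of triangles between two consecutive lines of the triangulation.

*One triangle.* For some $i$, say $i=1$, exactly one vertex is $i$-active. Let $\lambda$ be 1 at that vertex and 0 on the opposite edge. A transfer makes $\Gamma_1$ constant on this edge, and the claim follows.

*Two triangles.* Use the notation of (7), with $\mu$ being 2-active and $\mu'$ being 1-active. Transfer so that $\Gamma_1(\mu)=\Gamma_2(\mu')=\{0\}$. By (6), the right side of (7) avoids 0 for both $i$. Hence (6) and (7) show that

$$\Gamma_1(\nu)\cup\Gamma_2(\nu')\qquad\text{and}\qquad-\bigl(\Gamma_1(\nu')\cup\Gamma_2(\nu)\bigr)$$

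are disjoint subsets of $\mathbb Z/3\mathbb Z$. One of them is a singleton, so we may assume that $\Gamma_1(\nu)=\Gamma_2(\nu')=\{c\}$. Transfer from $\gamma_1$ to $\gamma_2$ the affine function with values $0,0,c,-c$ at $\mu,\mu',\nu,\nu'$. Then (8) holds for the opposite sides $\mu\nu$ and $\mu'\nu'$ of $D$.

*At least three triangles.* The interior edges form a zigzag path between the two lines. It visits all integer points of $D$ except two tips. Name the lines $\lambda=0$ and $\lambda=1$ so that the path vertices on them are 2-active and 1-active, respectively.

The side $\lambda=0$ of $D$ either is a single edge joining two path vertices, or has a path vertex in its relative interior. In the latter case, the fibre of $Q_1$ over that vertex spans all directions of the face $Q_1\cap\{\lambda=0\}$ that keep $\alpha$ fixed. By (U1), $\gamma_1$ is constant along the integral directions of this kind. In both cases $\Gamma_1$ is single-valued and affine on $\lambda=0$. The same holds for $\Gamma_2$ on $\lambda=1$.

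By symmetry, assume that the path has consecutive vertices $\nu,\mu',\mu$ with $\nu,\mu$ on $\lambda=0$. Transfer so that $\Gamma_1=\{0\}$ on this line. Then $\Gamma_2(\nu)=\Gamma_2(\mu)=\{\pm1\}$. Now (7) gives $\Gamma_2(\nu')=\Gamma_2(\mu')$ for $\nu'=\mu+\mu'-\nu$. Thus $\Gamma_2$ is constant on $\lambda=1$, and the claim is proved.

*Step 3: gluing.* Let $F^j=Q_1\cap\{\lambda=j\}$. By pivoting and an integral translation, assume that the affine hull of $F^0$ is $\{x'=0\}$, where $x'$ is a subset of the coordinates. By (8) and (U1), $\gamma_1$ is a linear function of $x'$ alone.

The inequalities of $Q_1$ that are tight on $F^0$ define a unimodular cone $K$ in the variables $x'$. Since $Q_1=\operatorname{conv}(F^0\cup F^1)$, the section $K\cap\{\lambda=1\}$ is the projection of $F^1$. By (U1), each of its integer points comes from an integer point of $F^1$. So it is zero-free for $\gamma_1$, by (6) and (8).

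This section has smaller dimension than $Q$, and hence has a good triple. Extend its three lifts linearly in $x'$. We obtain lifts $w_k^{(1)}$ of $\gamma_1$ that vanish on $F^0$ and form a good triple on $F^1$.

In the same way, side 2 gives lifts $w^{(2)}_k$ of $\gamma_2$ that vanish on its face $\lambda=1$ and form a good triple on its face $\lambda=0$. The sums $w_k^{(1)}+w_k^{(2)}$ form a good triple for $Q$. ∎

We can now prove the geometric form of our result.

**Theorem 4** *Every zero-free unimodular polyhedron has a good triple.*

**Proof:** Take a counterexample $Q$ of least dimension, and work in its affine hull. It is neither empty nor a point. Delete inequalities as long as it remains zero-free; the enlarged polyhedron is still a counterexample. The colouring is constant along the integral directions of its lineality space. Factoring out a nonzero lineality space would therefore give a smaller counterexample. Thus the description is irreducible.

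By Lemma 2, $Q$ is a polytope with a mixed element $e$. By Lemma 3, $Q^0_e$ is not of interval type. Choose the coordinates among the forms that occur in the description, let $T$ list the other distinct forms that occur, and apply Theorem 3. Lemma 5 excludes a separation.

*Case 1: $T$ is a network matrix.* Then $Q$ is a set of circulations with bounds on the arcs. Take the slacks as variables, subdividing each arc that has two bounds. This makes $Q$ a flow polyhedron, and Theorem 2 gives a good triple.

*Case 2: $T^T$ is a network matrix.* We may use node potentials as coordinates, with one potential fixed to 0. The constraints bound differences of potentials. Hence $x,x'\in X(Q)$ implies that $\lfloor(x+x')/2\rfloor$ and $\lceil(x+x')/2\rceil$ lie in $X(Q)$. If $x$ and $x'$ have the same colour, both rounded points have that colour too.

Apply Lemma 2(ii) to two points of $X(Q_e^1)$ with opposite colours, and eliminate $z^e$. We obtain a vector $\sigma$ that is a sum of three points of $X(Q)$ of colour $+1$, and also of three of colour $-1$.

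For either colour, choose such a triple minimizing $\sum_k\|x^k\|^2$ and, subject to this, maximizing $\sum_k(\mathbf 1^Tx^k)^2$. The rounding operation shows that its members are pairwise comparable and differ by at most 1 in each coordinate. A triple with these properties is determined by its sum $\sigma$. So the same triple has both colours, a contradiction.

*Case 3: the forms represent $R_{10}$.* One representation is the lattice of integral $3\times3$ matrices $M$ whose six line sums have a common value $t$. The forms are $t$ and the nine entries. The automorphisms of $R_{10}$ act transitively on its elements, and regular representations are unique up to signs and changes of basis [8]. So we may assume that $s_e$ is the slack of a bound on $t$.

The facet $Q^0_e$ is then a four-dimensional flow polyhedron. By Theorem 2 it has a frame, which maps it affinely and bijectively onto $\mathcal B$. Thus it has exactly six integer points. Their unique affine dependency separates the two colours.

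By Lemma 2(i), every form has width 1 on $Q$. After subtraction of a fixed integral matrix, the six points are all the 0/1 matrices with certain line sums. These sums lie in $\{1,2\}$, since no entry is constant on the facet. If the line sums are not all equal, then the row sums and the column sums are both permutations of $(1,1,2)$, or both of $(1,2,2)$. In these cases there are only five such matrices. Hence all line sums are equal.

After an integral translation, and possibly complementing all entries, we have $Q^0_e=\mathcal B$ at level $t=1$, with all entries in $[0,1]$ on $Q$. Exchanging two rows if necessary, the colour on $\mathcal B$ is the sign. Therefore

$$\gamma\equiv1+\operatorname{tr}M+\kappa(t-1)$$

for some constant $\kappa$.

The level $t=0$ contains at most one point of $Q$. Since $e$ is mixed, $Q^1_e$ lies at level $t=2$. Its integer points are then the complements of the six permutation matrices, and their colours are $\kappa+1$ and $\kappa$. So $\kappa\equiv1$, and the functions

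$$w_i=\langle Y_i,M\rangle+3-2t$$

are lifts. Up to order, their values are $(4,1,1)$ or $(2,2,2)$ at level 1, and $(-1,2,2)$ or $(1,1,1)$ at level 2. They form a good triple, which is the final contradiction. ∎

# 4 An algebraic certificate

We return to system (1) and translate Theorem 4 into multipliers.

**Theorem 5** *Suppose that all subdeterminants of* (1) *lie in $\{0,\pm1,\pm3\}$. Then* (1) *has no integral solution if and only if there exist vectors $v^1,v^2,v^3\in\mathbb Z^n$, integers $c_1,c_2,c_3$, and multipliers $y^{ij}_+,y^{ij}_-\in\mathbb Q^m\times\mathbb Q^p_+$ such that, for $1\le i<j\le3$,*

$$
\begin{aligned}
(y^{ij}_\pm)^T\begin{bmatrix}A\\C\end{bmatrix}&=\pm(v^i+v^j)^T,\\
(y^{ij}_+)^T\begin{bmatrix}b\\d\end{bmatrix}&\le\tfrac53-c_i-c_j,\qquad
(y^{ij}_-)^T\begin{bmatrix}b\\d\end{bmatrix}\le c_i+c_j-\tfrac13 .
\end{aligned}\tag{9}
$$

**Proof:** If (9) holds, the functions $z_i=(v^i)^Tx+c_i$ satisfy (2) on $P$. So $P$ has no integer point.

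Conversely, suppose that $P$ has no integer point. If $P=\emptyset$, take $v^i=0$, $c_i=0$ and suitably scaled multipliers from the real Farkas lemma. Otherwise, by linear programming duality, it suffices to find integral affine functions $z_i$ satisfying (2) on $P$.

Take a vertex $x^*$ of $P$, and a basis $B$ for it that consists of $A$ followed by $r=n-m$ rows of $C$. Since $x^*$ is not integral, $|\det B|=3$. Hence $B\mathbb Z^n$ is the kernel of a homomorphism $\hat\gamma:\mathbb Z^n\to\mathbb Z/3\mathbb Z$. On $\{Ax=b\}$, write $Bx=(b,\xi)$ and put $\gamma(\xi)=\hat\gamma(b,\xi)$. Integral vectors $x$ correspond to integral vectors $\xi$ of colour 0. The vertex corresponds to an integral vector $\xi^*$ of nonzero colour.

Call a row $C_k$ *regular* if $C_kB^{-1}$ is integral. Let $T$ consist of the last $r$ entries of these integral rows. It contains an identity matrix. Each of its $r\times r$ minors is an integer and equals, up to sign, one third of a subdeterminant of (1). Thus $T$ is totally unimodular. The regular rows define a unimodular polyhedron $Q$ in the variables $\xi$, and $Q$ contains the image of $P$.

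We claim that $Q$ is zero-free. Otherwise, Lemma 1 gives a point $\xi'\in X(Q)$ of colour 0 that differs from $\xi^*$ by at most two colour-changing circuits. Let $u$ be one of them, and let $C_k$ be a row that is not regular.

The function $C_kB^{-1}$ is integral on $\ker\hat\gamma$ but not on $\mathbb Z^n$. So its value at $(0,u)$ is not an integer. On the other hand, $u$ is, up to sign, the cofactor vector of $r-1$ rows of $T$. Therefore this value is, up to sign, one third of a subdeterminant of (1). It must equal $\pm\frac13$.

It follows that the slack of $C_k$ at $\xi'$ is at least $-\frac23$. Since $\xi'$ corresponds to an integral $x$, this slack is an integer, and hence is nonnegative. So $\xi'$ gives an integral solution of (1). This contradiction proves the claim.

By Theorem 4, $Q$ has a good triple $w_1,w_2,w_3$. Choose $h\in\mathbb Z^m$ with $h^T\eta\equiv\hat\gamma(\eta,0)$ for all $\eta\in\mathbb Z^m$. For $x\in\mathbb R^n$ with $Bx=(\eta,\xi)$, define

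$$z_i(x)=\tfrac13\bigl(w_i(\xi)+h^T(\eta-b)\bigr).$$

For integral $x$, the expression in parentheses is congruent to $\hat\gamma(Bx)=0$. So $z_i$ has integer coefficients. On $P$ we have $z_i=w_i/3$, and (2) follows. ∎

As in Theorem 1, the alternative (9) is a single linear system in integer and rational unknowns. If it is solvable, then it has a solution of polynomial size, as does any solvable mixed integer linear system. Verifying that solution takes only matrix multiplication. We also obtain cutting plane proofs of constant length.

**Corollary 6** *If the subdeterminants of* (1) *lie in $\{0,\pm1,\pm3\}$ and there is no integral solution, then seven Chvátal–Gomory cuts, in two rounds, reduce $P$ to the empty set.*

**Proof:** Rounding the six inequalities (2) gives $z_i+z_j=1$ for all $i<j$. Hence $z_1=\frac12$, and the cut $z_1\le0$ leaves nothing. ∎

The number of variables in Theorem 5 cannot be reduced.

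**Example 1 revisited.** We first compute the subdeterminants. Subtracting a row from the all-ones row replaces a triple by its complement. So we may assume that all five chosen triples contain the index 6. Their other entries form the incidence matrix $H$ of a graph with five nodes and five edges.

Subtracting half the sum of the first five columns from the last shows that the subdeterminant is $\pm\frac32\det H$. A graph on five nodes has no two disjoint odd cycles, so $\det H\in\{0,\pm2\}$. The subdeterminants therefore lie in $\{0,\pm3\}$.

Now let $V\in\mathbb Z^{2\times6}$ have columns $V_1,\dots,V_6$ with sum $\sigma$. The points $\frac12(\mathbf 1+\chi_i-\chi_j)$, where $i=j$ is allowed, all lie in $P$. If the rows of $V$ were a certificate, then

$$V_i+V_j\ne\sigma\pmod 2\qquad\text{for all } i,j.$$

In particular, $\sigma$ would be nonzero modulo 2. The columns would take at most one value in each of the two cosets of $\{0,\sigma\}$ in $(\mathbb Z/2\mathbb Z)^2$. But six vectors taking at most two values sum, modulo 2, either to zero or to the sum of those two values. Both possibilities are excluded. Hence there is no certificate in two variables.

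Finally, the conclusion fails badly at the next determinant.

**Theorem 7** *For each $N\ge1$ there is a system* (1) *without integral solutions, with $\operatorname{rank}(C)=2N$ and subdeterminants in $\{0,\pm4\}$, for which every certificate has at least $N/2-1$ variables.*

**Proof:** Use variables $\xi,\eta\in\mathbb Z^N$ and $s,t\in\mathbb Z$, with the constraints

$$\sum_i\xi_i-2s=1,\qquad\sum_j\eta_j-2t=1,\qquad \xi,\eta\ge0,\qquad\xi_i+\eta_j\le1\ \text{ for all } i,j.$$

The inequality matrix is totally unimodular and does not involve $s$ or $t$. So the subdeterminants lie in $\{0,\pm4\}$. An integral solution would have some $\xi_i\ge1$ and some $\eta_j\ge1$, which is impossible.

Consider $k<N/2-1$ integral linear functions. Take the sets $S\subseteq\{1,\dots,N\}$ of even size for which all $k$ functions are even at $(\chi_S,0,0,0)$. They form a binary vector space of dimension at least $N-k-1>N/2$.

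If all these sets had size divisible by 4, any two would meet in an even number of elements. The space would then be contained in its orthogonal complement, and would have dimension at most $N/2$. Hence it contains a set $S$ with $|S|\equiv2\pmod4$. Choose $S'$ in the same way for $\eta$. The point

$$\xi=\tfrac12\chi_S,\qquad\eta=\tfrac12\chi_{S'},\qquad s=\frac{|S|-2}4,\qquad t=\frac{|S'|-2}4$$

lies in $P$, and all $k$ functions are integral at it. They are not a certificate. ∎

The same construction excludes a bounded number of variables for subdeterminants $\{0,\pm\Delta\}$ whenever $\Delta$ is composite. Replace the two coefficients 2 by integers at least 2 whose product is $\Delta$. If $N>2^k$, the pigeonhole principle provides suitable sets $S,S'$ of size 2, and we take $s=t=0$.

Two natural cases remain open. The first is $\{0,\pm\Delta\}$ for primes $\Delta\ge5$. The second is the full set $\{0,\pm1,\pm2,\pm3\}$. There, a row that is not regular can change by $\frac23$ along a circuit, so the reduction in the proof of Theorem 5 no longer applies.

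# References

[1] K. Andersen, Q. Louveaux, R. Weismantel, *Integral Farkas type lemmas for systems with equalities and inequalities*, preprint.

[2] S. Artmann, R. Weismantel, R. Zenklusen, *A strongly polynomial algorithm for bimodular integer linear programming*, STOC (2017).

[3] A. Cevallos, S. Weltge, R. Zenklusen, *Lifting linear extension complexity bounds to the mixed-integer setting*, SODA (2018), arXiv:1712.02176.

[4] Y. Du, *Bipartite exact matching in P*, arXiv:2604.01571 (2026).

[5] L. Kronecker, *Näherungsweise ganzzahlige Auflösung linearer Gleichungen*, Monatsberichte der Königlich Preussischen Akademie der Wissenschaften zu Berlin, 1179–1193 (1884).

[6] M. Nägele, C. Nöbel, R. Santiago, R. Zenklusen, *Advances on strictly Δ-modular IPs*, IPCO (2023), arXiv:2302.07029.

[7] M. Nägele, R. Santiago, R. Zenklusen, *Congruency-constrained TU problems beyond the bimodular case*, SODA (2022), arXiv:2109.03148.

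[8] J. Oxley, *Matroid Theory*, second edition, Oxford University Press (2011).

[9] J. Paat, M. Schlöter, R. Weismantel, *The integrality number of an integer program*, Mathematical Programming 192 (2022).

[10] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

[11] P. D. Seymour, *Decomposition of regular matroids*, Journal of Combinatorial Theory, Series B 28, 305–359 (1980).

[12] S. I. Veselov, A. J. Chirkov, *Integer program with bimodular matrix*, Discrete Optimization 6, 220–222 (2009).
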